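# A Short Proof of the Kullback–Leibler Rates for Repeated Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Dai and Zhu estimate a density by maximum likelihood in an exponential family learned from related subpopulations through functional principal component analysis. We give a short, self-contained proof of all three parts of their convergence theorem, including the kernel pre-smoothing step. The proof also removes their conditions (C1) and (C2), relaxes the growth conditions on the dimension, and replaces a sum of inverse eigengaps in the rate by its last term.

**Contents**

1. Introduction
2. Notation and Assumptions
3. Two Lemmas on the Principal Subspaces
4. Asymptotic Behavior of the Training Step
5. Results on KL Divergence

## 1 Introduction

Suppose that the densities of many subpopulations are independent copies of a random density. Qiu, Dai and Zhu (2024), henceforth QDZ, use the first $K$ principal components of $n$ centered log-densities as sufficient statistics of an exponential family. They then fit $N$ observations from a new subpopulation in that family. Their main result, Theorem S6.2 of their supplement, bounds the Kullback–Leibler (KL) loss of the maximum likelihood estimator (MLE). It covers components that are known, estimated from fully observed densities, or estimated from pre-smoothed samples.

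The only earlier proof we know is that of QDZ. It verifies the hypotheses of Theorem 3 of Barron and Sheu (1991), and for this it estimates every eigenfunction in the supremum norm, following Müller and Yao (2008). Such estimates require a uniform rate for the covariance function; see also Holzmann and Wilk (2026). QDZ derive that rate using, among other tools, Talagrand's inequality for VC classes.

Three observations give a shorter route.

1. The derivative of the Karhunen–Loève remainder is a regression residual. The remainder is therefore bounded in probability in the supremum norm, with no condition on the eigenfunctions (Lemma 3.2).
2. The difference of the true and estimated projections need only be *bounded* from $L^2$ to $L^\infty$. This follows from its $L^2$ bound by averaging over an interval of length about $\sqrt{\lambda_K}$, where $\lambda_K$ is the $K$th eigenvalue. No individual eigenfunction has to be estimated, and no uniform covariance rate is needed (Proposition 4.2).
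3. One global lower bound for the KL divergence gives both the existence and the rate of the MLE. It replaces the Barron–Sheu theorem (Lemma 5.1).

The ingredients have precedents, which are credited where they are used. Beyond elementary probability and Hilbert space theory, we quote only the inequalities of Weyl and Bernstein.

Section 2 fixes the setting, Sections 3 and 4 study the approximating families, and Section 5 states and proves the theorem.

## 2 Notation and Assumptions

Let $\mathcal T$ be a compact interval. Norms and integrals are over $\mathcal T$ or $\mathcal T^2$ unless indicated otherwise. Let $p_e$ be a random density on $\mathbb R$, let $p=p_e/\int_{\mathcal T}p_e$ on $\mathcal T$, and put
$$f=\psi p,\qquad \psi q=\log q-\frac1{|\mathcal T|}\int\log q .$$
Write $\mu$ and $G$ for the mean and covariance of $f$. We identify a kernel with its integral operator, so that $\|G\|_2$ is the Hilbert–Schmidt norm. The eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and the orthonormal eigenfunctions satisfy $\lambda_k\varphi_k(t)=\int G(s,t)\varphi_k(s)\,ds$ at every $t$. Set
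$$\tau_K=\sum_{k>K}\lambda_k,\qquad \delta_k=\tfrac12\inf_{j\ne k}|\lambda_j-\lambda_k|,\qquad A_K=2\max\Big\{|\mathcal T|^{-1/2},\Big(\sum_{k\le K}\|\varphi_k'\|_\infty\Big)^{1/3}\Big\}.$$
Note that $2\delta_K\le\lambda_K-\lambda_{K+1}\le\lambda_K$. As in QDZ, components with eigenvalue zero are discarded, so we take $\lambda_K>0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S_K=\operatorname{span}(\varphi_1,\dots,\varphi_K)$, and define
$$f_K=\mu+\Pi(f-\mu),\qquad \mathcal P_K=\Big\{e^{\mu+g}\Big/\!\int e^{\mu+g}:g\in\mathcal S_K\Big\}.$$

The training curves $f_i=\psi p_i$, $i\le n$, are independent copies of $f$. Their pre-smoothed versions are $\check f_i=\psi\check p_i$, where $\check p_i$ is a pilot density estimate. Put $\rho_n=\max_i\|\check f_i-f_i\|_\infty$. The sample mean and covariance, with divisor $n$, are $\tilde\mu,\tilde G$ for the $f_i$ and $\hat\mu,\hat G$ for the $\check f_i$. Objects built from them carry the same accent; for example, $\hat f_K=\hat\mu+\hat\Pi(f-\hat\mu)$.

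Given $p$, the new observations $X_1,\dots,X_N$ are i.i.d. from $p$. The collection $(p,X_1,\dots,X_N)$ is independent of the training data. The MLEs in $\mathcal P_K$, $\tilde{\mathcal P}_K$ and $\hat{\mathcal P}_K$ are $\mathring p$, $\tilde p$ and $\hat p$. The information projection $p_K^*$ minimizes $D(p\,\|\,q)=\int p\log(p/q)$ over $q\in\mathcal P_K$.

Limits are taken along deterministic sequences of $K,N,n$, and $O_p$ refers to the joint law of all the random objects. Estimators need only be defined with probability tending to one.

### 2.1 List of Assumptions

The following condition of QDZ is in force throughout.

**(A1)** On a fixed neighborhood $\mathcal T_e$ of $\mathcal T$, the density $p_e$ is twice differentiable, and $p_e$, $1/p_e$, $|p_e'|$, $|p_e''|$ are bounded by a constant $M>1$.

After enlarging $M$, we may assume that it also bounds $p$, $1/p$, $|f|$ and $|f'|$ on $\mathcal T$.

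The next conditions concern training. In them, $n\to\infty$ and $a_n,b_n\ge0$ tend to zero.

**(I)** $\|\hat\mu-\tilde\mu\|_2+\|\hat G-\tilde G\|_2=O_p(b_n)$.

**(II′)** $\rho_n=O_p(1)$ and $\min\{\rho_n^2,\|\hat G-\tilde G\|_\infty\}=O_p(a_n)$.

**(R)** With $e_n=n^{-1/2}+b_n$, we have $e_n=O(\delta_K\lambda_K^{1/4})$ and $a_n=O(\lambda_K)$.

Condition (I) is that of QDZ. Condition (II′) is weaker than their (II), which includes $\rho_n\to0$ and $\|\hat G-\tilde G\|_\infty=O(a_n)$ almost surely. Condition (R) is weaker than their growth conditions; see Remark 5.3.

The pre-smoother analyzed by QDZ is
$$\check p_i(t)=\frac1{N_ih}\sum_{j\le N_i}\kappa\Big(\frac{t-X_{ij}}h\Big),\qquad t\in\mathcal T.\tag{2.1}$$
Here the subpopulations are independent, and given $p_{e,i}$ the $X_{ij}$ are i.i.d. from $p_{e,i}$. Write $m=\min_iN_i$. No normalization is needed, since $\psi$ ignores constant factors. For this estimator we use two more of their conditions.

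**(K1)** $\kappa$ is a density of bounded variation supported on $[-1,1]$, with $\int_{-1}^1u\kappa(u)\,du=0$.

**(C3)(i)** $h\to0$, $|\log h|=O(\log n)$ and $\log n=o(mh)$.

## 3 Two Lemmas on the Principal Subspaces

### 3.1 From the $L^2$ Norm to the $L^\infty$ Norm

Let
$$V(s,t)=G(s,s)-2G(s,t)+G(t,t)=\operatorname{var}\{f(s)-f(t)\}\le M^2|s-t|^2 .$$
Part (i) below is the interpolation principle used for Lipschitz functions by Petersen and Müller (2016). Part (ii) is the usual reproducing kernel inequality. Part (iii) appears in QDZ.

**Lemma 3.1.**

(i) *For bounded measurable $u$ and $0<\ell\le|\mathcal T|$,*
$$\|u\|_\infty\le\ell^{-1/2}\|u\|_2+\sup_{|s-t|\le\ell}|u(s)-u(t)|.\tag{3.1}$$

(ii) *Every $g\in\mathcal S_K$ is bounded, has integral zero, and satisfies*
$$|g(s)-g(t)|\le\|g\|_2\sqrt{V(s,t)/\lambda_K}.\tag{3.2}$$
*The same holds with hats if the $\check f_i$ are bounded and $\hat\lambda_K>0$.*

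(iii) *Every $g\in\mathcal S_K$ satisfies $\|g\|_\infty\le A_K\|g\|_2$.*

*Proof.* (i) Average $|u(t)|\le|u(s)|+|u(s)-u(t)|$ over $s$ in a subinterval of length $\ell$ containing $t$, and apply Cauchy–Schwarz.

(ii) The variables $\xi_k=\lambda_k^{-1/2}\langle f-\mu,\varphi_k\rangle$, $k\le K$, are orthonormal, and
$$E[\{f(t)-\mu(t)\}\xi_k]=\lambda_k^{1/2}\varphi_k(t).\tag{3.3}$$
Hence $\varphi_k$, like $f$, is bounded and has integral zero. Bessel's inequality gives $\sum_{k\le K}\lambda_k\{\varphi_k(s)-\varphi_k(t)\}^2\le V(s,t)$, and (3.2) follows by Cauchy–Schwarz. No smoothness was used, so the argument also applies to the empirical law of the $\check f_i$.

(iii) If $\|g\|_2=1$, then $\|g'\|_\infty\le L:=\sum_{k\le K}\|\varphi_k'\|_\infty$. For $\ell=\min(|\mathcal T|,L^{-2/3})$, both terms on the right of (3.1) are at most $A_K/2$. ∎

### 3.2 Truncation Error

The next lemma is a form of the known fact that Karhunen–Loève expansions respect Sobolev regularity; compare Henderson (2022) for Gaussian fields.

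**Lemma 3.2.** *For every $K$, $E\|f-f_K\|_2^2=\tau_K$ and $E\|f-f_K\|_\infty\le M|\mathcal T|$.*

*Proof.* Put $r=f-f_K$. By Pythagoras, $E\|r\|_2^2=\operatorname{tr}G-\sum_{k\le K}\lambda_k=\tau_K$. By dominated convergence, $\mu$ and the $\varphi_k$ are $C^1$, and (3.3) can be differentiated in $t$. This shows that
$$r'(t)=f'(t)-\mu'(t)-\sum_{k\le K}\lambda_k^{1/2}\varphi_k'(t)\,\xi_k$$
is the residual after projecting the random variable $f'(t)-\mu'(t)$ orthogonally onto the span of $\xi_1,\dots,\xi_K$. Thus $Er'(t)^2\le\operatorname{var}f'(t)\le M^2$. Since $\int r=0$, the function $r$ vanishes somewhere, so $\|r\|_\infty\le\int|r'|$. Take expectations. ∎

## 4 Asymptotic Behavior of the Training Step

### 4.1 Pre-smoothing

The main theorem takes (I) and (II′) as hypotheses. We verify them for (2.1) so that the kernel case is self-contained as well. The reduction to interval counts by bounded variation is classical (Nadaraya 1965; Stute 1982).

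**Proposition 4.1.** *Under (K1) and (C3)(i), the estimator (2.1) satisfies (I) and (II′) with*
$$a_n=h^4+\frac{\log n}{mh},\qquad b_n=h^2+\frac1{mh}+\frac1{\sqrt n}.$$

*Proof.* For small $h$ and all $t\in\mathcal T$, Taylor's formula and a change of variables give
$$\big|E[\check p_i(t)\mid p_{e,i}]-p_{e,i}(t)\big|\le Mh^2,\qquad \operatorname{var}[\check p_i(t)\mid p_{e,i}]\le\frac{M\sup\kappa}{mh}.\tag{4.1}$$

*Condition (II′).* Let $\nu_i$ be the empirical measure of the $i$th sample minus the law with density $p_{e,i}$. Bernstein's inequality says that a binomial proportion with $N_i$ trials and mean $\pi$ deviates from $\pi$ by more than $x$ with probability at most $2\exp\{-N_ix^2/(2\pi+2x/3)\}$. Take $x=C\sqrt{h\log n/m}=o(h)$. For large $n$ and any interval $J\subset\mathcal T_e$ of length at most $4h$, conditioning on $p_{e,i}$ gives
$$P(|\nu_i(J)|>x)\le2n^{-C^2/(9M)}.$$
Only $O(h^{-6})=n^{O(1)}$ such intervals have endpoints in $h^3\mathbb Z$. So for large $C$, with probability tending to one, $|\nu_i(J)|\le x$ for all these grid intervals and all $i\le n$.

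Any subinterval $J$ of a window $[t-h,t+h]$, $t\in\mathcal T$, lies between two grid intervals whose lengths differ by at most $4h^3$, the inner one possibly empty. On the same event, therefore, $|\nu_i(J)|\le x+4Mh^3$.

On this window, $\kappa((t-\cdot)/h)$ is a difference of two nonnegative monotone functions, each bounded by the total variation of $\kappa$ on $\mathbb R$. Their superlevel sets are intervals. Integrating over the levels and adding the bias in (4.1), we obtain
$$\max_i\|\check p_i-p_{e,i}\|_\infty=O_p(x/h+h^2)=O_p(a_n^{1/2}).$$
With probability tending to one, all the $\check p_i$ thus take values in $[1/(2M),2M]$. The logarithm is Lipschitz there, so $\rho_n^2=O_p(a_n)$.

*Condition (I).* Choose a compactly supported $C^2$ function $\Lambda$ equal to $\log$ on $[1/(2M),2M]$. Let $H(y,z)$ be either $\Lambda(y)$ or $\Lambda(y)\Lambda(z)$, and put
$$U_i(s,t)=H\big(\check p_i(s),\check p_i(t)\big)-H\big(p_{e,i}(s),p_{e,i}(t)\big).$$
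A second-order Taylor expansion and (4.1) give $EU_i(s,t)=O(h^2+1/(mh))$ uniformly in $i,s,t$. The $U_i$ are independent and uniformly bounded, so their average has variance $O(1/n)$ at each point. Integration gives $E\|n^{-1}\sum_iU_i\|_2^2=O(b_n^2)$.

With probability tending to one, $\Lambda$ can be replaced by $\log$ throughout. Hence the first and second sample moment functions of the $\log\check p_i$ are within $O_p(b_n)$ of those of the $\log p_{e,i}$ in $L^2$. Centering in each variable is an $L^2$ contraction, so the same holds for the $\check f_i$ and the $f_i$. Subtracting the products of the means gives (I). ∎

### 4.2 Projection Error

Step 1 below is the variational proof of the $\sin\Theta$ inequality due to Vu and Lei (2013).

**Proposition 4.2.** *Under (I), (II′) and (R), $\hat\lambda_K>0$ with probability tending to one, and*
$$\|\hat f_K-f_K\|_2=O_p(e_n/\delta_K),\qquad\|\hat f_K-f_K\|_\infty=O_p(1),\qquad \hat A_K:=\sup_{g\in\hat{\mathcal S}_K,\,\|g\|_2=1}\|g\|_\infty=O_p(A_K).$$

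*Proof.* The sample averages of $f_i(t)$ and $f_i(s)f_i(t)$ have variance $O(1/n)$ uniformly in $s,t$. Integrating and using (I), we get
$$\|\hat\mu-\mu\|_2+\|\hat G-G\|_2=O_p(e_n).$$
By (R), $e_n=O(\lambda_K^{5/4})$, so $e_n/\lambda_K=O(e_n^{1/5})\to0$. Weyl's inequality $|\hat\lambda_K-\lambda_K|\le\|\hat G-G\|_2$ (Hsing and Eubank 2015, Theorem 4.2.8) now shows that $\hat\lambda_K\ge\lambda_K/2$ with probability tending to one.

*Step 1: the projections in $L^2$.* Let $d=\|\hat\Pi-\Pi\|_2$. Both projections have rank $K$, so
$$\sum_{k>K}\|\hat\Pi\varphi_k\|_2^2\le\sum_{k\le K}\big(1-\|\hat\Pi\varphi_k\|_2^2\big)=K-\operatorname{tr}(\Pi\hat\Pi)=d^2/2.$$
Consequently,
$$\langle G,\Pi-\hat\Pi\rangle=\sum_{k\le K}\lambda_k\big(1-\|\hat\Pi\varphi_k\|_2^2\big)-\sum_{k>K}\lambda_k\|\hat\Pi\varphi_k\|_2^2\ge(\lambda_K-\lambda_{K+1})\,d^2/2.$$
Exchanging the two operators gives $\langle\hat G,\hat\Pi-\Pi\rangle\ge0$. Adding the two inequalities yields $\delta_Kd^2\le\|\hat G-G\|_2\,d$. Thus $d=O_p(e_n/\delta_K)$.

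*Step 2: the projections in $L^\infty$.* Since $\hat V(s,t)$ is the sample variance of $\check f_i(s)-\check f_i(t)$, it is at most $(M|s-t|+2\rho_n)^2$. Comparison with $\tilde V$ shows that it is also at most $M^2|s-t|^2+4\|\hat G-\tilde G\|_\infty$. Take $\ell=|\mathcal T|\sqrt{\lambda_K/\lambda_1}$. By (II′) and (R),
$$\sup_{|s-t|\le\ell}\{V(s,t)+\hat V(s,t)\}=O_p(\ell^2+a_n)=O_p(\lambda_K).$$
By (3.2), both $\Pi v$ and $\hat\Pi v$ oscillate by $O_p(1)$ over distances at most $\ell$, uniformly in $\|v\|_2\le1$. So (3.1) and (R) give
$$W:=\sup_{\|v\|_2\le1}\|(\hat\Pi-\Pi)v\|_\infty\le\ell^{-1/2}d+O_p(1)=O_p(1).$$

*Step 3: conclusion.* For $g\in\hat{\mathcal S}_K$ we have $g=\Pi g+(\hat\Pi-\Pi)g$. Hence $\hat A_K\le A_K+W$, which is $O_p(A_K)$ because $A_K\ge2|\mathcal T|^{-1/2}$. Next,
$$\hat f_K-f_K=(\hat\mu-\mu)-\Pi(\hat\mu-\mu)+(\hat\Pi-\Pi)(f-\hat\mu),$$
and $\|\hat\mu\|_\infty\le M+\rho_n=O_p(1)$. The $L^2$ norm of the right side is $O_p(e_n+d)=O_p(e_n/\delta_K)$, as $\delta_K\le\lambda_1$.

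In the supremum norm, the first term is $O_p(1)$, and so is the third by Step 2. The middle term has integral zero, so (3.2) bounds it by $M|\mathcal T|\lambda_K^{-1/2}\|\hat\mu-\mu\|_2=o_p(1)$. ∎

## 5 Results on KL Divergence

### 5.1 A Likelihood Inequality

Comparing the KL divergence with the $L^2$ distance of log-densities, and measuring the noise by the norm of the score, follows Barron and Sheu (1991). We use a lower bound that holds on the whole parameter space and grows linearly at infinity. Bach (2010) used such bounds for logistic regression.

**Lemma 5.1.** *Fix a density $p$ with $1/M\le p\le M$. Let $\mathcal S$ be a $K$-dimensional space of functions with integral zero, on which $\|g\|_\infty\le A\|g\|_2$. Let $r$ be bounded and orthogonal to $\mathcal S$, and put $B=1+\|r\|_\infty$. Consider the family of densities $q_g\propto pe^{g-r}$, $g\in\mathcal S$. For $X_1,\dots,X_N$ i.i.d. from $p$, let*
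$$\nu(g)=\frac1N\sum_{j\le N}g(X_j)-\int gp,\qquad Z=\sup_{g\in\mathcal S,\,\|g\|_2\le1}|\nu(g)|.$$
*Then $EZ^2\le MK/N$. The information projection $q^*$ exists, and $D(p\,\|\,q^*)\le\frac12Me^B\|r\|_2^2$. On the event $8MAZ\le1$, the MLE $\hat q$ exists and*
$$D(p\,\|\,\hat q)\le Me^B\|r\|_2^2+4MBZ^2.\tag{5.1}$$

*Proof.* For an orthonormal basis $(g_k)$ of $\mathcal S$, we have $EZ^2=\sum_kE\nu(g_k)^2\le MK/N$.

Write $D(g)=D(p\,\|\,q_g)$. Since $\log y\le y-1$,
$$D(0)=\log\int pe^{-r}+\int pr\le\int p\,(e^{-r}-1+r)\le\tfrac12Me^B\|r\|_2^2.\tag{5.2}$$

For a lower bound we use $e^v-1-v\ge v^2/(2+|v|)$. This is clear for $v\ge0$. For $v=-y\le0$ it reads $(2+y)e^{-y}\ge2-y$, which holds because the left side is convex on $[0,\infty)$ with tangent $2-y$ at zero.

Take $v=\log(q_g/p)=g-r-\log\int pe^{g-r}$. Then $\|v\|_\infty\le2\|g-r\|_\infty$. Also $\|v\|_2\ge\|g\|_2$, because $g$ is orthogonal to $r$ and to the constants. As $\int pe^v=1$,
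$$D(g)=\int p\,(e^v-1-v)\ge\frac{\|g\|_2^2}{2M(B+A\|g\|_2)}.\tag{5.3}$$
So the continuous function $D$ tends to infinity with $\|g\|_2$ and attains its minimum, which is bounded by (5.2).

Solving the quadratic inequality (5.3) gives $\|g\|_2\le\sqrt{2MBD(g)}+2MAD(g)$. If $8MAZ\le1$, the inequality $yz\le y^2/4+z^2$ then yields
$$\nu(g)\le Z\|g\|_2\le\tfrac12D(g)+2MBZ^2.$$
Up to a term free of $g$, the average negative log-likelihood is
$$D(g)-\nu(g)\ge\tfrac12D(g)-2MBZ^2.$$
It too tends to infinity with $\|g\|_2$, so it has a minimizer $\hat g$, unique by strict convexity. Comparing with $g=0$ gives $\frac12D(\hat g)-2MBZ^2\le D(0)$. With (5.2), this proves (5.1). ∎

### 5.2 The Main Theorem

**Theorem 5.2.** *Under (A1), the information projection $p_K^*$ exists and $D(p\,\|\,p_K^*)=O_p(\tau_K)$. Suppose also that $A_K\sqrt{K/N}\to0$. Then in each case below the MLE exists with probability tending to one and satisfies the stated bound.*

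(i) *With known components,*
$$D(p\,\|\,\mathring p)=O_p(\tau_K+K/N).$$

(ii) *With fully observed training densities, if $n\to\infty$ and $n^{-1/2}=O(\delta_K\lambda_K^{1/4})$,*
$$D(p\,\|\,\tilde p)=O_p\Big(\|\tilde f_K-f_K\|_2^2+\tau_K+\frac KN\Big)=O_p\Big(\frac1{n\delta_K^2}+\tau_K+\frac KN\Big).$$

(iii) *With pre-smoothed training densities, under (I), (II′) and (R),*
$$D(p\,\|\,\hat p)=O_p\Big(\|\hat f_K-f_K\|_2^2+\tau_K+\frac KN\Big)=O_p\Big(\frac{n^{-1}+b_n^2}{\delta_K^2}+\tau_K+\frac KN\Big).$$

*Proof.* Condition on $p$ and apply Lemma 5.1 with $\mathcal S=\mathcal S_K$, $A=A_K$ and $r=f-f_K$. Lemma 3.1 gives the hypotheses on $\mathcal S$, and the family is $\mathcal P_K$. By Lemma 3.2 and Markov's inequality,
$$B=O_p(1),\qquad\|r\|_2^2=O_p(\tau_K),\qquad Z^2=O_p(K/N).$$
This proves the claim about $p_K^*$. If $A_K\sqrt{K/N}\to0$, then $AZ=o_p(1)$, and (5.1) gives (i).

For (iii), condition also on the training data. Take $\mathcal S=\hat{\mathcal S}_K$, $A=\hat A_K$ and $r=f-\hat f_K$, so that the family is $\hat{\mathcal P}_K$. Lemma 3.2 and Proposition 4.2 again give $B=O_p(1)$ and $AZ=o_p(1)$. Moreover,
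$$\|r\|_2^2\le2\|\hat f_K-f_K\|_2^2+O_p(\tau_K).$$
Now (5.1) gives the first bound, and Proposition 4.2 gives the second.

Part (ii) is the case $\check f_i=f_i$, $a_n=b_n=0$ of (iii). ∎

**Remark 5.3 (Theorem S6.2 of QDZ follows).** Part (i) has their conclusion under fewer assumptions. The hypotheses of their part (iii) include (A1), (I), (II), $A_K\sqrt{K/N}\to0$ and
$$(n^{-1/2}+a_n)\sum_{k\le K}\lambda_k^{-1}=O(1),\qquad e_n\sum_{k\le K}(\delta_k\lambda_k)^{-1}=O(1).$$
Keeping only the terms with $k=K$ gives (R), since $\lambda_K\le\lambda_1^{3/4}\lambda_K^{1/4}$. Their first bound is the same as ours. Their second has $(K+\sum_{k\le K}\delta_k^{-1})^2$ in place of the smaller factor $\delta_K^{-2}$. The same comparison with $a_n=b_n=0$ covers part (ii).

For the estimator (2.1), QDZ take
$$a_n=h^2+\sqrt{\Big(\frac1n+\frac1{nmh}\Big)\log n}+\frac{\log n}{mh},\qquad b_n=h^2+\frac1{\sqrt{nmh}}+\frac1{mh}.$$
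Proposition 4.1 gives a smaller $a_n$ and, as $mh\to\infty$, the same order of $e_n$. The kernel case is therefore also recovered, without their Proposition S5.2.

We have not used their condition (C1), which links the tail $\tau_K$ to the derivatives of the eigenfunctions, or (C2), which requires distinct eigenvalues and aligned signs. Nor have we used their conditions $KA_Ke_n\to0$ and $A_Ke_n\sum_{k\le K}\delta_k^{-1}\to0$.
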